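# A Short Proof of the Approximation Guarantee for Virtual Server Provisioning and Selection with Linear Capacities

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we revisit the greedy algorithm of Xu *et al.* for Virtual Server Provisioning and Selection (VSPS) in distributed Data Centers (DCs). Their main theorem states that, when the capacity of each DC is linear in its number of servers, the algorithm has approximation ratio $2(1+(K-1)\Delta)\ln N$. Here $N$ is the number of clients, $\Delta$ is the largest ratio between two demands, and $K$ bounds the number of clients that a DC must reach in an optimal solution. Under the same assumption, we prove the ratio $2(1+(K-1)\Delta)$, with no logarithm, by summing one inequality over client-DC pairs. The proof uses no relaxation, no rerouting and no set-cover theorem. It implies the original statement for every $N\ge3$, and we show that the original statement is false for $N\le 2$. We also show that the new ratio is within a factor of two of the algorithm's worst case.**

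***Index Terms*—Distributed Data Centers, Server Provisioning, Greedy Algorithms, Approximation Ratio.**

## I. Introduction

We consider a service that is hosted in $M$ Data Centers (DCs) and receives requests from $N$ clients. The provider pays for every Virtual Server (VS) it runs, and may split the demand of a client among several DCs. Response times are bounded, so a DC that serves distant clients has less time left for queueing and needs more VSs for the same load. The Virtual Server Provisioning and Selection (VSPS) problem asks for the cheapest way to serve all the demand.

Xu *et al.* [6] proposed a greedy algorithm for this problem, called VSPS-WSC after the Weighted Set-Cover (WSC) problem. Their main result [6, Theorem 1] states that, for linear capacities, its approximation ratio is $2R\ln N$. Here $R=1+(K-1)\Delta$, and the instance parameters $K$ and $\Delta$ are recalled in Section IV. Their proof turns an optimal solution into a set cover in four stages and then applies the logarithmic guarantee for greedy set cover. We instead charge the cost of the algorithm directly to the optimal solution. Our results are the following:

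- We give a short, self-contained proof that VSPS-WSC is a $2R$-approximation algorithm for linear capacities. The only property of the capacities that we use is that $q$ times as many VSs can carry at least $q$ times the load, for every positive integer $q$.
- This yields the ratio $2R\ln N$ for all $N\ge3$. No proof can cover $N=1$ or $N=2$, because we give counterexamples for both. If $\ln N$ is read as shorthand for $1+\ln N$ or for the harmonic number $H_N$, our bound implies the theorem for all $N$.
- We give instances with linear capacities on which the ratio approaches $R$. Thus no analysis in terms of $K$ and $\Delta$ can improve ours by more than a factor of two.

We know of no earlier proof of the theorem other than the one in [6], and of no earlier analysis of this algorithm that removes the logarithm.

## II. Related Work

The closest work is [6], from which we take the problem, the algorithm and the parameters $K$ and $\Delta$. The use of the factor $R$ to compare the demand of a set of clients with the demand of a part of it also comes from there. In [5], Rao *et al.* had earlier considered electricity cost minimization across DCs under the M/M/c queueing model.

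In [1], Chvátal analyzed greedy weighted set cover by spreading the weight of each selected set over the elements it newly covers, and then comparing these prices with a fractional cover. We borrow this method, now known as dual fitting, but need only the most immediate property of the prices.

Losing a factor of two by rounding up the number of copies of a facility is standard in facility location with soft capacities; see, for example, Jain *et al.* [3]. In [4], Kao and Chen gave a logarithmic approximation for capacitated domination with splittable demands. They count a partly served client by the fraction of its demand that is served, as our final summation does. Their algorithm splits demands, whereas VSPS-WSC never does, so their guarantee does not apply to it.

Our analysis differs from that of [6] in three ways. 1) The proof in [6] relaxes the VS counts to real numbers, reroutes each client to a single DC, enlarges each DC to accommodate all the clients within its reach, and rounds the counts up. We build no intermediate solution and no comparison cover. 2) That proof then invokes the greedy set-cover theorem. We use neither that theorem nor the harmonic sum behind it. 3) That proof needs rounding to at most double the cost, which is not automatic because a fractional VS count may be below $1/2$. The only number we round is at least 1.

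The hardness result of [6], a direct reduction from set cover based on [2], is a separate statement and is not treated here.

## III. Problem Formulation

Client $i$ has demand $d_i>0$, and we write $d(S)=\sum_{i\in S}d_i$. One VS in DC $j$ costs $c_j\ge0$. The communication delay between client $i$ and DC $j$ is $t_{ij}$, and the response time threshold is $T$.

Each DC $j$ ranks the clients by increasing delay, and $S_{kj}$ denotes the set of the first $k$ of them. The *capacity* $C^m_{kj}$ is the largest load that DC $j$ can accept with $m$ VSs while meeting the threshold for every client in $S_{kj}$. We call $S_{kj}$ *usable* if $C^m_{kj}>0$ for some $m\ge1$. Other sets, such as those containing a client with $t_{ij}>T$, can carry no load and are discarded. Sets belonging to different DCs are regarded as distinct.

*Definition 1 (VSPS [6]):* A solution opens some of the DCs. For each open DC $j$, it chooses a usable set $S_{k_jj}$ and an integer number $m_j\ge1$ of VSs. It also chooses rates $\lambda_{ij}\ge0$, which are zero unless DC $j$ is open and $i\in S_{k_jj}$. The solution is *feasible* if

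$$\sum_j\lambda_{ij}=d_i\quad\text{for every client } i, \tag{1}$$

$$\lambda_j:=\sum_i\lambda_{ij}\le C^{m_j}_{k_jj}\quad\text{for every open DC } j. \tag{2}$$

The **VSPS** problem is to find a feasible solution of minimum cost $\sum_{j\text{ open}}c_jm_j$.

We consider only instances that have a feasible solution, and denote the minimum cost by OPT.

Following [6], capacities are *linear* if $C^m_{kj}=\alpha_{kj}m-\beta_{kj}$ for every usable set, with $\beta_{kj}\ge0$. The sign condition says that a DC without VSs has no positive capacity. It is implicit in [6], whose proof uses it, and we show after Theorem 2 that it is necessary. For example, the queueing delay $1/(m\mu_j-\lambda_j)$ used in [6], with service rate $\mu_j$ per VS, gives $\alpha_{kj}=\mu_j$ and $\beta_{kj}=1/(T-\max_{i\in S_{kj}}t_{ij})$.

Linear capacities satisfy

$$C^{qm}_{kj}\ \ge\ q\,C^m_{kj}\qquad\text{for all integers } q,m\ge1, \tag{3}$$

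since the left side exceeds the right by $(q-1)\beta_{kj}$. We need nothing else about them.

## IV. Approximation Algorithm

### A. Performance Guarantee

We first restate the algorithm of [6].

---

**Algorithm 1** VSPS-WSC [6]

**Step 1** For every usable set $S_{kj}$, define its weight
$$w(S_{kj}):=c_j\cdot\min\{m\ge1: d(S_{kj})\le C^m_{kj}\}.$$

**Step 2** Let $\mathcal C:=\emptyset$ and $U:=\{1,\dots,N\}$. While $U\ne\emptyset$:

- among the usable sets that meet $U$, select a set $S$ minimizing $w(S)/|S\cap U|$;
- add $S$ to $\mathcal C$ and let $U:=U\setminus S$.

**Step 3** Reset $U:=\{1,\dots,N\}$. For each DC $j$ that has a set in $\mathcal C$, in turn:

- let $U_j$ be the intersection of $U$ with the largest set of DC $j$ in $\mathcal C$;
- let $S_{k'j}$ be the smallest set of DC $j$ in $\mathcal C$ that contains $U_j$;
- open DC $j$ with the set $S_{k'j}$ and $\min\{m\ge1:d(U_j)\le C^m_{k'j}\}$ VSs;
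- send all the demand of $U_j$ to DC $j$ and let $U:=U\setminus U_j$.

**Step 4** Return the resulting solution.

---

The weight of a set is the cost of serving all of its demand at its DC, and is finite by (3). In a feasible instance the usable sets cover the clients, so Step 2 ends with a cover and Step 3 produces a feasible solution. Since $U_j\subseteq S_{k'j}$, Step 3 spends at most $w(S_{k'j})$ at DC $j$. The cost ALG of the output therefore satisfies

$$\mathrm{ALG}\le\sum_{S\in\mathcal C}w(S). \tag{4}$$

The guarantee is expressed through the two parameters of [6]:

- $\Delta=\max_i d_i/\min_i d_i$.
- $K$ is the least integer such that some optimal solution has $k_j\le K$ at every open DC.

As above, we write $R=1+(K-1)\Delta$.

*Theorem 1:* If the capacities are linear, or more generally satisfy (3), then

$$\mathrm{ALG}\le 2\,(1+(K-1)\Delta)\,\mathrm{OPT}.$$

In particular, for $N\ge3$, VSPS-WSC is then a $2(1+(K-1)\Delta)\ln N$-approximation algorithm.

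*Proof:* When Step 2 selects a set $S$, give each newly covered client $i$ the price $p_i=w(S)/|S\cap U|$. The prices add up to the weight of $\mathcal C$, so $\mathrm{ALG}\le\sum_ip_i$ by (4).

Fix an optimal solution $\langle k_j,m_j,\lambda_{ij}\rangle$ with all $k_j\le K$, and write $S_j=S_{k_jj}$. Whenever $\lambda_{ij}>0$, we have $i\in S_j$ and

$$p_i\ \le\ w(S_j)\ \le\ \left\lceil\frac{d(S_j)}{\lambda_j}\right\rceil c_jm_j\ \le\ \frac{2Rd_i}{\lambda_j}\,c_jm_j. \tag{5}$$

The three inequalities hold for the following reasons.

1. When $i$ received its price, $S_j$ contained an uncovered client, namely $i$. It was thus a candidate in Step 2, with ratio at most $w(S_j)$.
2. By (2), $m_j$ VSs carry the load $\lambda_j$. By (3), $\lceil d(S_j)/\lambda_j\rceil$ times as many VSs carry the load $d(S_j)$.
3. We have $d(S_j)/\lambda_j\ge1$ by (1), so rounding up at most doubles this number. Also $d(S_j)\le Rd_i$, since $S_j$ has at most $K-1$ clients besides $i$, each of demand at most $\Delta d_i$.

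Multiply (5) by $\lambda_{ij}/d_i$ and sum over all pairs with $\lambda_{ij}>0$. By (1) and the definition of $\lambda_j$,

$$\sum_ip_i\ =\sum_{i,j:\,\lambda_{ij}>0}\frac{\lambda_{ij}}{d_i}\,p_i\ \le\ 2R\sum_{i,j:\,\lambda_{ij}>0}\frac{\lambda_{ij}}{\lambda_j}\,c_jm_j\ \le\ 2R\cdot\mathrm{OPT}.$$

The second claim follows because $\ln N>1$ for $N\ge3$. ■

The post-optimization procedure of [6] never raises the cost, so the same bound holds after it is applied.

### B. Limits of the Guarantee

The proof above is complete. The remaining examples explain why $N\le2$ must be excluded from the logarithmic form of the bound, and show that the short argument loses little.

*Theorem 2:* There are instances with linear capacities that have the following properties.

(a) For every $N\ge1$, with $K=\Delta=1$, the ratio ALG/OPT can be arbitrarily close to 2. Hence the constant 2 in Theorem 1 cannot be lowered, and the bound $2R\ln N$ fails for $N=1$ and $N=2$.

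(b) For every $K\ge2$, $\Delta\ge1$ and $0<\varepsilon<1/2$, with $N=K$, the ratio ALG/OPT can be at least $R/(1+\varepsilon)$.

*Proof:* We say that a DC has *rate* $a$ if $m$ VSs give capacity $am$ for each of its usable sets. A DC has delay above $T$ to every client that it is not said to reach.

(a) Let $n$ be a positive integer. Give each client demand $n+1$ and two DCs that reach only that client. The first has rate $n$ and cost $n$ per VS. The second has rate 1 and cost 2 per VS. Then $K=\Delta=1$.

The two sets containing a client have weights $2n$ and $2n+2$, so the algorithm pays $2n$ per client. One VS in each of the two DCs is feasible and costs $n+2$. The ratio is therefore at least $2n/(n+2)$, which tends to 2. Already for $n=6$, it is at least $3/2>2\ln2$.

(b) Client 1 has demand 1 and clients $2,\dots,K$ have demand $\Delta$, so the total demand is $R\ge2$. There are three DCs:

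| DC | Clients reached | Rate | Cost per VS |
|---|---|---|---|
| 1 | all, with client 1 the farthest | $1$ | $1$ |
| 2 | client 1 | $1$ | $R-\varepsilon$ |
| 3 | clients $2,\dots,K$ | $R$ | $\varepsilon$ |

Serving client 1 from DC 1 and the others from DC 3 costs $1+\varepsilon$, which is less than the cost of opening DC 2. Every optimal solution thus serves client 1 from DC 1 and has $k_1=K$, so the parameter $K$ has the stated value.

Every set of DC 1 or DC 2 has weight at least its size. Step 2 therefore first selects the set $\{2,\dots,K\}$ of DC 3, which has weight $\varepsilon$. Only two usable sets contain client 1: the full set of DC 1, of weight $\lceil R\rceil$, and the set of DC 2, of weight $R-\varepsilon$. Step 2 selects the latter. Step 3 then places one VS in each of DCs 2 and 3, so $\mathrm{ALG}=R$. ■

With $\Delta=1$, part (b) gives ratios approaching $N$. The factor $R$ therefore cannot be omitted from the theorem of [6]: on general instances, VSPS-WSC is not an $O(\log N)$-approximation algorithm.

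The condition $\beta_{kj}\ge0$ cannot be omitted either. Give each client demand $2n$ and two private DCs, each with unit cost per VS and capacity $m+n-1$. The algorithm pays $n+1$ per client, whereas one VS in each DC suffices and costs 2. The ratio is then unbounded for fixed $N$, although $K=\Delta=1$.

## V. Conclusions

We have shown that VSPS-WSC has approximation ratio $2(1+(K-1)\Delta)$ for linear capacities, and more generally for capacities satisfying (3). The proof bounds the greedy price of each client by a multiple of the cost of any DC that serves it in an optimal solution, and averages these bounds according to how that solution splits the client's demand. This gives the main theorem of [6], without its logarithm, for every $N\ge3$; for $N\le2$ the logarithmic bound is false. Our examples show that the new ratio is within a factor of two of the algorithm's worst case.
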